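\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eqd}{\overset{d}{=}}

\title{Characterizations Based on Order Statistics with an Arbitrary Random Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the exponential law, the median of three observations plus an independent fourth one is distributed as the maximum of the three. We replace the fourth observation by an independent shift $Y$ with an arbitrary law and find all parent distributions for which the identity holds. More generally, we solve $X_{(r;m)}+Y\eqd X_{(s;n)}$ for $r<s$ and $m-r\ge n-s$, without regularity or moment assumptions. Let $a$ be the left endpoint of the support of $Y$. There is no solution if $a<0$, and exactly one location family if $a=0$. If $a>0$, the solutions form an infinite-dimensional family parametrized by max-semistable laws. We determine when the solutions are bounded below, and otherwise find the asymptotics of their lower quantiles. For the median and maximum of three, passing repeatedly from the shift to the parent with left endpoint zero leads to an exponential law, provided that the initial distribution function is asymptotic to $\lambda y$, $\lambda>0$, as $y\downarrow0$.
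\end{abstract}
keywords:
\texttt{characterization, order statistics, random translation,\\ max-semistable laws, exponential distribution}

\section{Introduction}

Distributional identities for order statistics are a rich source of characterizations of the exponential law, and through them of goodness-of-fit tests. Let $X_{(k;n)}$ denote the $k$th smallest of the i.i.d.\ variables $X_1,\dots,X_n$. Milo\v sevi\'c \cite{Mil} constructed two exponentiality tests from the following theorem of Obradovi\'c \cite{Obr}.

\medskip
\textit{Suppose that $X_0,\dots,X_3$ are i.i.d.\ and non-negative, and that their density is the sum of its Maclaurin series on $(0,\infty)$. Then
\begin{equation}\label{orig}
X_0+X_{(2;3)}\eqd X_{(3;3)}
\end{equation}
holds only for exponential laws.}
\medskip

Extensions to other order statistics, also for analytic densities, are given in \cite{MO} and \cite{ADMO}.

In \eqref{orig} one law plays two parts: it generates the sample and it supplies the shift. We ask what happens when these parts are separated. Which random shifts carry the median of some sample to its maximum, and does the shift determine the parent law? We study the general equation
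\begin{equation}\label{main}
X_{(r;m)}+Y\eqd X_{(s;n)},\qquad r<s,\quad m-r\ge n-s,
\end{equation}
where $1\le r\le m$ and $s\le n$. The shift $Y$ is independent of the sample and has a given distribution function (d.f.) $G$. The unknown parent d.f.\ $F$ may be any d.f.\ on the real line. The conditions on the indices are in force throughout. They cover any two order statistics with the same sample size, as well as maxima of samples of different sizes.

As far as we know, earlier results on \eqref{main} concern special shift laws. Exponential shifts and their multiplicative counterparts are treated in \cite{WA}, \cite{BK} and \cite{CLS}, among others. Ahsanullah, Nevzorov and Yanev \cite{ANY} found the continuous solutions for an exponential shift of any mean when $m=n$ and $s-r\le2$, and asked about linear combinations of exponential variables. They also allow a second shift on the right-hand side (see also \cite{HL}), which we do not consider.

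We solve \eqref{main} for every $G$. The structure of the answer depends only on
\[
a=\inf\{y:G(y)>0\}\in[-\infty,\infty).
\]
There is no solution for $a<0$. For $a=0$ there is exactly one up to location, so each such shift yields a characterization theorem. For $a>0$ the solutions correspond bijectively to the d.f.'s $P$ satisfying
\begin{equation}\label{semi}
P^r(t-a)=P^s(t),\qquad t\in\mathbb R,
\end{equation}
which are max-semistable laws (see \cite{Meg}). In particular, adding an arbitrarily small positive constant to an exponential shift destroys the characterization.

Related equations occur in other fields. For parents bounded below, \eqref{main} is a nonlinear Volterra equation of the kind studied in \cite{Gri} and \cite{BO}. It also has the form of the equation for the explosion time of an age-dependent branching process (\cite{Grey}, \cite{ADGO}, \cite{Kom}), and our criterion for boundedness below is the explosion criterion of Amini, Devroye, Griffiths and Olver \cite{ADGO}. Those works consider the equation on a half-line. When their criterion fails, as it does for all $a>0$ and for some shifts with $a=0$, every solution of \eqref{main} is unbounded below. These cases are the main new part of the classification. Periodic families of solutions are known for min-type equations with a characteristic exponent \cite{AM}, which our equation does not have. We borrow two ideas from branching processes: the doubly exponential normalization of \cite{Dav}, and the use of monotonicity in the generation number to obtain concentration, as in \cite{DH}.

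Section 2 rewrites \eqref{main} as a fixed point equation and studies the iterates of the corresponding operator. Section 3 contains the classification, examples, and the left tails of the solutions. Section 4 returns to \eqref{orig}, and section 5 gives two applications.

\section{The Operator $T$}

Let $\D$ be the set of right-continuous d.f.'s on $\mathbb R$, with the L\'evy metric
\[
L(V,V')=\min\{\epsilon\ge0:\ V(t)\le V'(t+\epsilon)+\epsilon,\ V'(t)\le V(t+\epsilon)+\epsilon\ \text{ for all }t\}.
\]
This metric is complete and translation invariant, and it metrizes weak convergence. We write $\tau_cV(t)=V(t-c)$, $\Delta(t)=I\{t\ge0\}$ and $V^{-1}(u)=\min\{t:V(t)\ge u\}$. Note that $L(\tau_cV,V)\le|c|$. Positive powers of functions are taken pointwise, while powers of operators are iterates.

For any $F\in\D$ the d.f.\ of $X_{(k;n)}$ is $B_{k,n}(F)$, where
\[
B_{k,n}(p)=\sum_{i=k}^n\binom ni p^i(1-p)^{n-i},\qquad B'_{k,n}(p)=n\binom{n-1}{k-1}p^{k-1}(1-p)^{n-k}.
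\]
Put $\alpha=r/s$, $U=B_{s,n}(F)$ and $\phi=B_{r,m}\circ B_{s,n}^{-1}$. The map $F\mapsto U$ is a homeomorphism of $\D$, and \eqref{main} becomes
\begin{equation}\label{fix}
U(t)=\EE\,\phi(U(t-Y)),\qquad t\in\mathbb R.
\end{equation}
The function $\phi$ is an increasing homeomorphism of $[0,1]$, differentiable on $(0,1)$. It is concave, because $\phi'(B_{s,n}(p))$ is a constant multiple of the decreasing function $p^{r-s}(1-p)^{(m-r)-(n-s)}$. Since $\phi(u)/u^\alpha$ has a positive finite limit at zero, there is $A\ge1$ with
\begin{equation}\label{power}
A^{-1}u^\alpha\le\phi(u)\le Au^\alpha,\qquad 0\le u\le1.
\end{equation}
We set $\phi(u)=1$ for $u>1$. The extended function is concave and vanishes at zero, so it is subadditive.

In the rest of this section $a\ge0$. Let $G_0$ be the d.f.\ of $Y_0=Y-a$. Then $Y_0\ge0$ and $G_0(\eta)>0$ for all $\eta>0$. For measurable $V\ge0$ define
\[
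TV(t)=\EE\,\phi(V(t-Y_0)).
\]
The operator $T$ is monotone and subadditive, commutes with translations, and maps $\D$ continuously into itself. Equation \eqref{fix} reads $U=\tau_aTU$.

\begin{lemma}\label{basic}
There are $C\ge1$ and $\beta\in(0,1)$ such that, for all integers $k\ge0$, constants $\lambda\in[0,1]$ and functions $0\le V\le1$,
\begin{align}
T^k\lambda&\le C\lambda^{\alpha^k},\label{b1}\\
T^k(\lambda V)&\ge C^{-1}\lambda^{\alpha^k}\,T^kV,\label{b2}\\
T^k(\lambda V)&\ge \lambda^{\beta^k}\,T^kV.\label{b3}
\end{align}
\end{lemma}
\noindent\textbf{Proof.} By \eqref{power}, $\phi(\lambda)\le A\lambda^\alpha$ and $\phi(\lambda u)\ge A^{-2}\lambda^\alpha\phi(u)$ for $u\in[0,1]$. Iterating gives \eqref{b1} and \eqref{b2} with $C=A^{2/(1-\alpha)}$.

Choose $\epsilon\in(0,1)$ with $A^{-2}\epsilon^\alpha>\epsilon$. Concavity gives
\[
A^{-2}\epsilon^\alpha\phi(u)\le\phi(\epsilon u)\le\phi(u)-(1-\epsilon)u\phi'(u),\qquad 0<u<1.
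\]
Hence $u\phi'(u)/\phi(u)\le\beta$, where $\beta=(1-A^{-2}\epsilon^\alpha)/(1-\epsilon)<1$. Integration yields $\phi(\lambda u)\ge\lambda^\beta\phi(u)$, and \eqref{b3} follows by iteration. \hfill$\Box$

\subsection{Normalized iterates}

One application of $T$ raises small probabilities roughly to the power $\alpha$. To compensate for this, define for $P\in\D$ and $j\ge i\ge0$
\[
\Phi_jP=T^j\big(P^{\alpha^{-j}}\big),\qquad
\Psi_{i,j}P=\Big(T^{j-i}\big(P^{\alpha^{-j}}\big)\Big)^{\alpha^i},\qquad W_j=\Phi_j\Delta=T^j\Delta .
\]
These maps act on $\D$ and commute with translations, and $\Phi_j=\Phi_i\Psi_{i,j}$. We first show that the $\Phi_j$ are equicontinuous. We then show that, for large $i$, the map $\Psi_{i,j}$ is almost a translation, however large $j$ is.

\begin{lemma}\label{equi}
There is a non-decreasing function $\omega$ with $\omega(0+)=0$ such that $L(\Phi_jP,\Phi_jP')\le\omega(L(P,P'))$ for all $j$ and all $P,P'\in\D$.
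\end{lemma}
\noindent\textbf{Proof.} Put $\delta=L(P,P')$, $\theta=1-\sqrt\delta$, $q=\alpha^{-j}$ and $R=\tau_{-\delta}P'$. Then $P\le R+\delta$, so at each point either $P\le\sqrt\delta$ or $\theta P\le R$. Therefore $\theta^qP^q\le R^q+\delta^{q/2}$. Subadditivity and \eqref{b1} give
\[
T^j(\theta^qP^q)\le\tau_{-\delta}\Phi_jP'+C\sqrt\delta .
\]
For $k\le j$, use \eqref{b2} for the first $j-k$ applications of $T$ and \eqref{b3} for the last $k$. This gives
\[
T^j(\theta^qP^q)\ge\big(C^{-1}\theta^{\alpha^{-k}}\big)^{\beta^k}\Phi_jP\ge C^{-\beta^k}\theta^{\alpha^{-k}}\,\Phi_jP .
\]
For $k>j$ the final bound follows from \eqref{b3} alone. As $\Phi_jP\le1$, and $P$ and $P'$ can be interchanged, the required inequality holds with
\[
\omega(\delta)=\delta+C\sqrt\delta+\inf_{k\ge0}\Big(1-C^{-\beta^k}(1-\sqrt\delta)^{\alpha^{-k}}\Big).
\]
Finally, $\omega(0+)\le1-C^{-\beta^k}$ for every $k$, so $\omega(0+)=0$. \hfill$\Box$

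\begin{lemma}\label{transl}
Let $c_{i,j}=W_{j-i}^{-1}\big(2^{-\alpha^{-i}}\big)$. Then
\[
\epsilon_i=\sup_{j\ge i}\,\sup_{P\in\D}L(\Psi_{i,j}P,\tau_{c_{i,j}}P)\to0,\qquad i\to\infty .
\]
\end{lemma}
\noindent\textbf{Proof.} Fix $\epsilon\in(0,1)$. Write $S=W_{j-i}^{\alpha^i}$ and $c=c_{i,j}=S^{-1}(1/2)$. We begin by showing that $S$ is concentrated near $c$.

Since $W_1=G_0\le\Delta=W_0$, monotonicity of $T$ gives $W_{k+1}\le W_k$ for all $k$. Thus, for $\eta>0$,
\[
W_k(t+\eta)\ge W_{k+1}(t+\eta)\ge G_0(\eta)\phi(W_k(t))\ge A^{-1}G_0(\eta)W_k(t)^\alpha .
\]
Choose an integer $l\ge1$ with $2^{-\alpha^l}>1-\epsilon$ and $2^{-\alpha^{-l}}<\epsilon$. Using the last inequality $l$ times with $\eta=\epsilon/l$ and $k=j-i$, we obtain
\[
S(t+\epsilon)\ge b^{\alpha^i}S(t)^{\alpha^l},\qquad b=\big(G_0(\epsilon/l)/A\big)^{1/(1-\alpha)}>0 .
\]
Take $t=c$ and $t=c-2\epsilon$. Since $S(c-\epsilon)<1/2\le S(c)$,
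\[
S(c+\epsilon)\ge b^{\alpha^i}2^{-\alpha^l},\qquad S(c-2\epsilon)\le\big(2b^{\alpha^i}\big)^{-\alpha^{-l}} .
\]
The constant $b$ does not depend on $i$ or $j$. So for all sufficiently large $i$ and all $j\ge i$,
\begin{equation}\label{steep}
S(c+\epsilon)\ge1-\epsilon,\qquad S(c-2\epsilon)\le\epsilon,\qquad C^{\alpha^i}\le1+\epsilon .
\end{equation}

Now let $P\in\D$ and $q=\alpha^{-j}$. For every fixed $x$,
\[
P(x)^q\,\tau_x\Delta\le P^q\le P(x)^q+\tau_x\Delta .
\]
Apply $T^{j-i}$, using \eqref{b2} on the left, and subadditivity and \eqref{b1} on the right. Then raise to the power $\alpha^i\le1$. The result is
\[
C^{-\alpha^i}P(x)S(t-x)\le\Psi_{i,j}P(t)\le C^{\alpha^i}P(x)+S(t-x)
\]
for all $t$ and $x$. Choose $x=t-c-\epsilon$ on the left and $x=t-c+2\epsilon$ on the right. By \eqref{steep},
\[
P(t-c-\epsilon)-2\epsilon\le\Psi_{i,j}P(t)\le P(t-c+2\epsilon)+2\epsilon .
\]
Hence $\epsilon_i\le2\epsilon$ for all large $i$. \hfill$\Box$

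\medskip
The next lemma replaces the array $c_{i,j}$ by the increments of a single sequence.

\begin{lemma}\label{limit}
There are real numbers $\mu_j$ with $\mu_{j+1}-\mu_j\to0$ such that
\begin{equation}\label{delta}
\delta_i=\sup_{j\ge i}\,\sup_{P\in\D}L(\Psi_{i,j}P,\tau_{\mu_j-\mu_i}P)\to0,\qquad i\to\infty .
\end{equation}
The limit $\Phi P=\lim_j\tau_{-\mu_j}\Phi_jP$ exists in $\D$ for every $P\in\D$. The map $\Phi$ is continuous and commutes with translations.
\end{lemma}
\noindent\textbf{Proof.} Choose $i_1<i_2<\cdots$ with $\omega(\epsilon_{i_l})\le2^{-l}$. Put $\mu_j=0$ for $j\le i_1$, and $\mu_j=\mu_{i_l}+c_{i_l,j}$ for $i_l<j\le i_{l+1}$. Let $\widetilde W_j=\tau_{-\mu_j}W_j$ and $d_{i,j}=c_{i,j}+\mu_i-\mu_j$. Since $W_j=\Phi_i\Psi_{i,j}\Delta$, lemmas \ref{equi} and \ref{transl} give
\begin{equation}\label{cauchy}
L(\widetilde W_j,\tau_{d_{i,j}}\widetilde W_i)\le\omega(\epsilon_i),\qquad j\ge i .
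\end{equation}
In particular $L(\widetilde W_j,\widetilde W_{i_l})\le2^{-l}$ for $i_l<j\le i_{l+1}$. So $(\widetilde W_j)$ is a Cauchy sequence and has a limit $W\in\D$.

It now follows from \eqref{cauchy} that $\sup_{j\ge i}L(W,\tau_{d_{i,j}}W)\to0$. The distance $L(W,\tau_dW)$ is positive for $d\ne0$ and non-decreasing in $|d|$. Therefore $\sup_{j\ge i}|d_{i,j}|\to0$, and lemma \ref{transl} gives \eqref{delta}. Moreover $c_{i,i+1}=G_0^{-1}(2^{-\alpha^{-i}})\to0$, so $\mu_{i+1}-\mu_i\to0$.

Finally, for $j\ge i$,
\[
L(\tau_{-\mu_j}\Phi_jP,\tau_{-\mu_i}\Phi_iP)=L(\Phi_i\Psi_{i,j}P,\Phi_i\tau_{\mu_j-\mu_i}P)\le\omega(\delta_i),
\]
so $\Phi P$ exists. The map $\Phi$ inherits the modulus of continuity $\omega$ and commutation with translations from the $\Phi_j$. \hfill$\Box$

\section{Solutions of the Shift Equation}

For $a\ge0$ let $\mathcal S_a$ be the set of $P\in\D$ satisfying \eqref{semi}, that is, $\tau_aP=P^{1/\alpha}$. The set $\mathcal S_0$ consists of the degenerate laws. For $a>0$ the general element of $\mathcal S_a$ is obtained as follows. Take any non-decreasing right-continuous function $P$ on $[0,a)$ with $0<P(0)<1$ and $P(a-)\le P(0)^\alpha$, and extend it by $P(t+a)=P(t)^\alpha$.

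\begin{theorem}\label{thm}
Let $r<s$ and $m-r\ge n-s$, and let $G$ be any d.f., with left endpoint $a$.
\begin{itemize}
\item[(i)] If $a<0$, no d.f.\ $F$ satisfies \eqref{main}.
\item[(ii)] If $a\ge0$, the map $P\mapsto F=B_{s,n}^{-1}(\Phi P)$ is a homeomorphism of $\mathcal S_a$ onto the set of all solutions of \eqref{main}. It commutes with translations. Its inverse is given, at continuity points of $P$, by
\begin{equation}\label{inverse}
P(t)=\lim_{j\to\infty}F(t-ja-\mu_j)^{s\alpha^j}.
\end{equation}
\end{itemize}
In particular, for $a=0$ the solutions form exactly one location family, and for $a>0$ they form an infinite-dimensional family.
\end{theorem}
\noindent\textbf{Proof.} (i) There is $\eta>0$ with $p=G(-\eta)>0$. A solution of \eqref{fix} satisfies $U(t)\ge p\,\phi(U(t+\eta))$, so it is positive everywhere. The same inequality gives $U(t)\ge pA^{-1}U(t)^\alpha$. Hence $U\ge(p/A)^{1/(1-\alpha)}$ on $\mathbb R$, which is impossible for a d.f.

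(ii) For $U\in\D$ put
\[
\Lambda_jU=(\tau_{ja+\mu_j}U)^{\alpha^j}.
\]
First let $P\in\mathcal S_a$ and $U=\Phi P$. Since $P^{\alpha^{-j}}=\tau_{ja}P$, we have $\Phi_jP=(\tau_aT)^jP$. Thus
\[
\tau_{-\mu_j}\Phi_{j+1}P=\tau_aT(\tau_{-\mu_j}\Phi_jP).
\]
Let $j\to\infty$. As $\mu_{j+1}-\mu_j\to0$ and $T$ is continuous, $U=\tau_aTU$. So $U$ solves \eqref{fix}. Furthermore, for fixed $i$,
\[
\tau_{\mu_i-\mu_j}\Psi_{i,j}P=\big(\tau_{ia+\mu_i}\tau_{-\mu_j}\Phi_{j-i}P\big)^{\alpha^i}\to\Lambda_iU,\qquad j\to\infty,
\]
because $\mu_j-\mu_{j-i}\to0$. By \eqref{delta},
\begin{equation}\label{recover}
L(\Lambda_i\Phi P,P)\le\delta_i,\qquad P\in\mathcal S_a .
\end{equation}
Hence $\Phi$ is injective on $\mathcal S_a$. Its inverse is the uniform limit of the continuous maps $\Lambda_i$, so it is continuous.

Conversely, let $U\in\D$ solve \eqref{fix}, and put $P_j=\Lambda_jU$. From $T^k\tau_{ka}U=U$ and the definitions we get, for $j\ge i$,
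\[
\Psi_{i,j}P_j=\tau_{\mu_j-\mu_i}P_i,\qquad
P_{j+1}^{1/\alpha}=\tau_{a+\mu_{j+1}-\mu_j}P_j,\qquad
\tau_{-\mu_j}\Phi_jP_j=U .
\]
The first identity and \eqref{delta} give $L(P_i,P_j)\le\delta_i$, so $P_j$ converges to some $P\in\D$. The second gives $P^{1/\alpha}=\tau_aP$ in the limit, so $P\in\mathcal S_a$. The third and lemma \ref{equi} give
\[
L(U,\tau_{-\mu_j}\Phi_jP)\le\omega(L(P_j,P))\to0 .
\]
Thus $U=\Phi P$.

Formula \eqref{inverse} follows from \eqref{recover} and the bounds $F^s\le U\le\binom nsF^s$. The last assertion follows from the description of $\mathcal S_a$. \hfill$\Box$

\medskip
Given $r<s$, the condition $m-r\ge n-s$ excludes nothing of interest. The proof of (i) uses only \eqref{power}, and hence only $r<s$. If $m-r<n-s$, it applies both to the equation and to its reflection, and forces $Y=0$.

In the next two examples $r=2$ and $s=m=n=3$, as in \eqref{orig}. Then $U=F^3$ and $\phi(u)=3u^{2/3}-2u$.

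\begin{example}
Let $Y=a+\xi$, where $\xi$ is standard exponential. For $a=0$ the only solutions are the translates of the standard exponential law. For every $a>0$ there is an infinite-dimensional family of solutions, and all of them are infinitely differentiable. Indeed, comparing the endpoints of the supports in \eqref{main} shows that $0<U<1$. Equation \eqref{fix} shows that $U$ is continuous and that $U'(t)=\phi(U(t-a))-U(t)$, and smoothness follows by induction.
\end{example}

\begin{example}
Let $a>0$ and $\PP\{Y=ka\}=\frac13(\frac23)^{k-1}$, $k\ge1$. The characteristic function of $Y$ at $z$ is $w/(3-2w)$, where $w=e^{iaz}$. If $\chi_k$ is the characteristic function of $F^k$, then \eqref{main} says that
\[
(3-2w)\chi_3=w(3\chi_2-2\chi_3),
\]
that is, $\chi_3=w\chi_2$. So here the solution set is $\mathcal S_a$ itself. For $a=\log(3/2)$ it contains the Gumbel law $\exp(-e^{-t})$, together with discrete and singular continuous laws.
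\end{example}

\subsection{Left tails of the solutions}

For $a\ge0$ define
\[
\gamma(x)=G^{-1}\big(\exp(-e^x)\big),\qquad \Gamma(x)=\int_0^x\gamma(y)\,dy .
\]
The function $\gamma$ is non-increasing and tends to $a$. The first assertion of the next theorem is the counterpart of the explosion criterion in \cite{ADGO}; see \cite{Kom} for an integral form of that criterion. We give a direct proof, because $\phi$ need not come from an offspring law.

\begin{theorem}\label{tail}
A solution $F$ of \eqref{main} has support bounded below if and only if $\Gamma(\infty)<\infty$. If $\Gamma(\infty)=\infty$, then
\[
F^{-1}(u)\sim-\frac{\Gamma(\log\log(1/u))}{\log(s/r)},\qquad u\to0 .
\]
\end{theorem}
\noindent\textbf{Proof.} For $u,v\in(0,1)$ let $t=U^{-1}(u)+G^{-1}(v)$. The summands in \eqref{main} are independent and have d.f.'s $\phi(U)$ and $G$. Hence
\begin{equation}\label{two}
U(t)\ge v\,\phi(u),\qquad U(t-)\le v+\phi(u).
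\end{equation}
Put $Q(x)=U^{-1}(\exp(-e^x))$, and fix $0<h_1<\log(s/r)<h_2$.

Choose $K$ with $\alpha e^{h_1}+e^{-K}<1$. Take $u=\exp(-e^{x+h_1})$ and $v=\exp(-e^{x-K})$. By \eqref{power}, $v\phi(u)\ge\exp(-e^x)$ for large $x$. The first inequality in \eqref{two} then gives
\[
Q(x)-Q(x+h_1)\le\gamma(x-K).
\]
Next take $u=\exp(-e^{x+h_2})$ and $v=\exp(-e^{x+1})$. Then $v+\phi(u)<\exp(-e^x)$ for large $x$, and the second inequality gives
\[
Q(x)-Q(x+h_2)\ge\gamma(x+1).
\]
Sum these bounds along arithmetic progressions with steps $h_1$ and $h_2$. Since $Q$ and $\gamma$ are monotone and $\gamma$ is bounded near $+\infty$, we obtain
\[
\frac{\Gamma(x)}{h_2}-O(1)\le-Q(x)\le\frac{\Gamma(x)}{h_1}+O(1),\qquad x\to\infty .
\]
Now $F^{-1}(u)=U^{-1}(B_{s,n}(u))=Q(\log\log(1/u)+O(1))$, and a bounded change of the argument changes $\Gamma$ by a bounded amount. Both assertions follow, the second on letting $h_1$ and $h_2$ tend to $\log(s/r)$. \hfill$\Box$

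\medskip
Every solution thus satisfies $F^{-1}(u)=O(\log\log(1/u))$ as $u\to0$. Consequently the normal, logistic and Laplace laws satisfy \eqref{main} for no shift at all.

\begin{example}
Let $Y=\sum_{i=1}^kb_i\xi_i$, with $b_i\ne0$ and independent standard exponential $\xi_i$. This is the one-sided form of the question in \cite{ANY}. There is no solution if some $b_i$ is negative. Otherwise $a=0$ and $G^{-1}(v)=O(v^{1/k})$ as $v\to0$, so there is one solution up to location, and it is bounded below. For instance, by the R\'enyi representation,
\[
X_{(r;n)}+\sum_{i=r}^{s-1}\frac{\xi_i}{n-i}\eqd X_{(s;n)}
\]
characterizes the translates of the standard exponential law among all laws on $\mathbb R$.
\end{example}

\begin{example}
Let $G(y)=\exp(-e^{1/y})$ for small $y>0$. Then $a=0$ and $\gamma(x)=1/x$ for large $x$. Equation \eqref{main} again characterizes one location family, but now
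\[
F^{-1}(u)\sim-\frac{\log\log\log(1/u)}{\log(s/r)} .
\]
\end{example}

\section{The Exponential Law as a Limit}

In this section $r=2$ and $s=m=n=3$. If $a=0$ and $\Gamma(\infty)<\infty$, theorems \ref{thm} and \ref{tail} provide exactly one solution with left endpoint $0$. Denote it by $\mathcal RG$. Identity \eqref{orig} says that the exponential d.f.\ $E_\lambda$ with rate $\lambda$ is a fixed point of $\mathcal R$. We show that it is attracting.

\begin{theorem}
If $G(y)/y\to\lambda\in(0,\infty)$ as $y\downarrow0$, then all iterates $F_j=\mathcal R^jG$ are defined, and $F_j\to E_\lambda$ uniformly.
\end{theorem}
\noindent\textbf{Proof.} We start with a comparison property. Let $G$ be any d.f.\ in the domain of $\mathcal R$, and let $U=(\mathcal RG)^3$. From $U\le\Delta$ we get $U\le W_k$ for all $k$. The decreasing limit of the $W_k$ is therefore a d.f.\ with left endpoint $0$. It is a fixed point of $T$ by dominated convergence, so it equals $U$ by theorem \ref{thm}. Now $W_{k+1}$ is the convolution of the d.f.'s $G$ and $\phi(W_k)$. On $[0,\delta]$ this convolution depends only on the restrictions of its factors to $[0,\delta]$, and it is monotone in each. By induction on $k$,
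\[
G\le\widetilde G\ \text{ on }[0,\delta]\quad\Longrightarrow\quad\mathcal RG\le\mathcal R\widetilde G\ \text{ on }[0,\delta]
\]
for $G$ and $\widetilde G$ in the domain of $\mathcal R$.

Now let $G$ be as in the theorem, and fix $0<\nu_1<\lambda<\nu_2$. There is $\delta>0$ with $E_{\nu_1}\le G\le E_{\nu_2}$ on $[0,\delta]$. Any d.f.\ with these bounds lies in the domain of $\mathcal R$. Hence all $F_j$ are defined and
\begin{equation}\label{sand}
E_{\nu_1}\le F_j\le E_{\nu_2}\quad\text{on }[0,\delta].
\end{equation}
Write $B=B_{2,3}$, so that $0\le B'\le3/2$. Choose $\eta\in(0,\delta]$ with
\[
\kappa=B(E_{\nu_2}(\eta))+\tfrac32E_{\nu_2}(\eta)<E^2_{\nu_1}(\delta).
\]
For $E=E_{\nu_2}$, subtracting the equations for $F_{j+1}$ and $E$ gives
\begin{align*}
F_{j+1}^3(t)-E^3(t)&=\int_{[0,t]}(F_j-E)(t-y)\,dB(E(y))\\
&\quad+\int_{[0,t]}\big(B(F_{j+1})-B(E)\big)(t-y)\,dF_j(y).
\end{align*}
Let $D(x)=\limsup_j\sup_{t\le x}(F_j(t)-E(t))^+$. By \eqref{sand}, $D(\delta)=0$. Suppose that $D(x)=0$ for some $x\ge\delta$, and let $t\in[x,x+\eta]$. The positive part of the left-hand side is at least $E^2_{\nu_1}(\delta)(F_{j+1}(t)-E(t))^+$. On the right, the range $y>\eta$ contributes at most $o(1)$, uniformly in $t$. By \eqref{sand}, the range $y\le\eta$ contributes at most $\kappa D(x+\eta)+o(1)$. Therefore
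\[
E^2_{\nu_1}(\delta)D(x+\eta)\le\kappa D(x+\eta),
\]
and $D(x+\eta)=0$. It follows that $\limsup_jF_j\le E_{\nu_2}$ everywhere.

The same argument with $E=E_{\nu_1}$ and the signs reversed gives $\liminf_jF_j\ge E_{\nu_1}$. Letting $\nu_1,\nu_2\to\lambda$ proves pointwise convergence. It is uniform because the limit d.f.\ is continuous. \hfill$\Box$

\section{Applications}

\subsection{Kolmogorov-type tests}

Let $\widehat F_N$ be the empirical d.f.\ of $N$ observations from $F$. For a given $G$ put
\[
K_N^G=\sup_t\Big|B_{s,n}(\widehat F_N(t))-\int B_{r,m}(\widehat F_N(t-y))\,dG(y)\Big| .
\]
This statistic is location invariant. With the indices of \eqref{orig} and $\widehat F_N$ in place of $G$, it is the Kolmogorov-type statistic of \cite{Mil}.

Since $B'_{k,n}\le n$, the statistic differs by at most $(m+n)\sup_t|\widehat F_N(t)-F(t)|$ from the same expression with $F$ in place of $\widehat F_N$. That expression vanishes exactly when $F$ solves \eqref{main}. Massart's inequality \cite{Mas} states that $\PP\{\sup_t|\widehat F_N(t)-F(t)|>x\}\le2e^{-2Nx^2}$. So the event
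\[
K_N^G>(m+n)\sqrt{\frac{\log(2/\epsilon)}{2N}}
\]
has probability at most $\epsilon$ under every solution, and probability tending to one under every other $F$. By theorem \ref{thm}, each $G$ with $a=0$ gives a test of fit for one location family which is consistent against all alternatives. For $a>0$ the same test has power at most $\epsilon$ on infinitely many location families.

\subsection{Branching processes with infinite mean}

Suppose that each individual lives for an independent time $Y\ge0$ with d.f.\ $G$, and then leaves an independent number $\zeta\ge1$ of children. Assume that $x^\alpha\PP\{\zeta>x\}$ stays between two positive constants for $x\ge1$, where $0<\alpha<1$. The function
\[
\phi(u)=1-\EE(1-u)^\zeta=u\sum_{k\ge0}(1-u)^k\,\PP\{\zeta>k\}
\]
is an increasing concave homeomorphism of $[0,1]$, differentiable on $(0,1)$, and it satisfies \eqref{power}. These are the only properties of $\phi$ used in the lemmas of section 2.

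The first birth time $M_j$ in generation $j$ has d.f.\ $\tau_{ja}W_j$. By lemma \ref{limit}, $M_j-ja-\mu_j$ converges in law for every lifetime distribution, whether or not the process explodes. The first-order almost sure asymptotics of $M_j$ in the non-explosive case were found in \cite{ADGO}, under a similar tail condition.

The function $\phi$ of \eqref{orig} corresponds to the offspring generating function
\[
3-2z-3(1-z)^{2/3}=\tfrac13z^2+\tfrac4{27}z^3+\cdots .
\]
With this offspring law and exponential lifetimes, the explosion time is distributed as the maximum of three lifetimes.

\section{Conclusion}

We described all solutions of $X_{(r;m)}+Y\eqd X_{(s;n)}$ for $r<s$, $m-r\ge n-s$ and an arbitrary independent shift. A solution exists exactly when the shift is non-negative, and it is unique up to location exactly when the support of the shift starts at zero. Otherwise the solutions are distinguished by a max-semistable law, which is read off from the left tail by \eqref{inverse}. Equations with shifts on both sides, including those that characterize the logistic law, are not covered by this method.

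\end{document}
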